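# BASIS-FREE SEPARATIONS AND THE QUERY EXPONENT OF QUANTUM SPECTRAL FORMULA NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum spectral formula networks (QSFN) are known to evaluate, with $\Theta(d^2)$ local queries, a bounded function that needs $\Omega(2^d)$ Fourier terms at fixed error. That function is a product of bivariate factors, so its hardness depends on the representation, and its query bound is optimal only for that one target. We address both limitations. For every large constant arity $r$, we construct unit-scale formulas with $d^{3/2+O(1/\log r)}$ queries whose fixed-error approximation requires rank $2^{\Omega(d\log d)}$ across every balanced partition of the variables. This bound covers all product dictionaries, tensor trains in any order, binary tree tensor networks, and the modulus readout of each. Conversely, every unit-scale arity-$r$ formula that needs even $2^{\Omega(d)}$ Fourier terms uses $d^{3/2+\Omega(1/\log r)}$ queries. The optimal query exponent for an exponential separation is therefore $3/2+\Theta(1/\log r)$. It tends to $3/2$, and no fixed arity attains that limit.

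## 1 INTRODUCTION

A separation between approximation models is measured by the class of competitors it excludes and by the resources it spends. Anonymous (2027) introduced QSFN, in which independently prepared univariate leaves feed a tree of bounded multiaffine rules of constant arity. Their main separation (Theorem 5 there) gives a target with $\Theta(d^2)$ local queries, unit normalization, and Fourier complexity $\Omega(2^d)$. The target factors over disjoint pairs of variables, so a tensor train of bond dimension two represents it exactly. The accompanying query lower bound concerns exact evaluation of the same target. This leaves two questions. How few queries can produce an exponential separation? Can a separation at that cost survive a free choice of basis and tensor format?

Our approach encodes the target in a phase. We sum the interactions $\cos x_j\cos x_{j'}$ over the edges of an expander and apply a periodic function to a multiple of the sum. Expansion makes the result hard to factor across any balanced cut. To evaluate it, we build a constant-arity rule that adds phases exactly and with no loss of amplitude, so that it can be applied recursively. A smooth digit decomposition supplies the edge phases from univariate leaves.

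The recursion loses a constant factor in query cost at each level. We show that such a loss is unavoidable, because a message with boundedly many values cannot retain all the variance of a nearly Gaussian sum. Together the two arguments determine how the query exponent depends on arity.

### 1.1 Related Work

The closest work is Anonymous (2027), whose model and compiler we use. Its comparators are Fourier sums and the modulus readout of SAQNN (Tang et al., 2026). Rank across a partition is a standard measure of expressivity for classical networks (Cohen et al., 2016) and has been studied for coherent quantum circuits (Gilboa et al., 2023). Tensor networks are also used to learn quantum functions (Shin et al., 2026). Jing et al. (2026) implement general multivariate trigonometric polynomials with degree-optimal queries. Their circuits lie outside QSFN, and their normalization and gate count can be exponential.

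Our phase estimator combines the nonadaptive schedule of Higgins et al. (2009) and Kimmel et al. (2015) with the random shift used for unbiased estimation by van Apeldoorn et al. (2022) and Lu & Lin (2022). The limiting exponent $3/2$ reflects the known $\sqrt d$ penalty for unentangled sensors (Proctor et al., 2018; Qian et al., 2019). Those protocols allow unrestricted classical processing, whereas a QSFN node passes one sign to one parent.

Bilinear forms on expanders, analyzed through induced matchings, are a known source of hardness for all balanced partitions; see Chattopadhyay et al. (2022). Losses in bounded-arity trees appear in probability amplification (Boppana, 1985; Dubiner & Zwick, 1997) and decentralized detection (Kanoria & Montanari, 2011). Our converse needs a version for arbitrary trees, rules, and leaf biases. We prove it using the tree decomposition of Spira (1971) and Brent (1974).

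### 1.2 Contributions

- We add phases exactly with constant-arity rules (Proposition 1) and compile bilinear phases at nearly linear cost in their frequency (Proposition 2).
- We raise the separation from $\Omega(2^d)$ Fourier terms to rank $2^{\Omega(d\log d)}$ across every balanced cut. At the same time, we lower the query cost from $d^2$ to $d^{3/2+\delta}$ for any fixed $\delta>0$ (Theorem 4).
- We prove a converse over all targets and all trees (Proposition 3 and Theorem 5). It identifies the query exponent as $3/2+\Theta(1/\log r)$ (Corollary 6).
- We extend the rank bound to the modulus readout, up to the optimal error threshold $1/2$ (Theorem 7).

## 2 APPROXIMATION TASKS AND COMPARATORS

**Approximation task.** Let $\mathbb T=[-\pi,\pi)$ be the circle. All $L^p$ norms use the uniform probability measure, and logarithms are natural. We approximate a target $F:\mathbb T^d\to[-1,1]$ to a fixed $L^2$ error as $d$ grows.

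**Basis-free comparators.** A set $A\subset[d]$ is *balanced* if $d/3\le|A|\le2d/3$. A function $G$ has *balanced rank* at most $n$ if, for some balanced $A$,

$$G(\boldsymbol x)=\sum_{s=1}^n g_s(\boldsymbol x_A)\,h_s(\boldsymbol x_{A^c}), \tag{1}$$

where $g_s,h_s$ are arbitrary complex $L^2$ functions. The comparator may choose both the cut and the factors after seeing the target.

This class contains every sum of $n$ products of univariate functions. In particular, it contains $n$-term Chebyshev sums and Fourier sums with arbitrary real frequencies. It also contains tensor trains and binary tree tensor networks of bond dimension $n$, under every ordering of the variables, because a binary tree has an edge that separates a balanced set of leaves. The two targets of Anonymous (2027) have balanced rank at most two.

## 3 FORMULA NETWORKS OF FIXED ARITY

A QSFN of arity $r$ is a rooted tree in which every node has at most $r$ children. A leaf $\ell$ has value $q_\ell(x_{j(\ell)})$, where $q_\ell:\mathbb T\to[-1,1]$ is a trigonometric polynomial of degree $p_\ell$. An internal node applies a *rule* to its children's values. A rule is a map $[-1,1]^k\to[-1,1]$ that is affine in each argument separately. The output is $F=\Lambda z$, where $z$ is the root value and $\Lambda$ is the scale.

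Anonymous (2027, Theorems 1 and 2) compiles every such tree exactly into a circuit whose output qubit has Pauli-$Z$ expectation $z$. A leaf costs $\Theta(p_\ell)$ signal calls (Section 3.2 and Appendix B there). We therefore count queries and query depth as

$$Q_{\rm sig}=\sum_\ell p_\ell,\qquad D_{\rm sig}=\max_\ell p_\ell .$$

For fixed $r$, the aggregation count $G_{\rm agg}$ and logical width $Q_{\log}$ are at most a constant times the number of nodes. The aggregation depth $D_{\rm agg}$ is at most a constant times the height.

### 3.1 Bounded composition of phases

A *sign* is a $\{-1,1\}$-valued random variable. Let the leaves emit independent signs with means $q_\ell$. Let each internal node emit a sign whose conditional mean is its rule evaluated at its children's signs. By independence and multiaffinity, the mean of every sign is the value of its node. Conversely, any randomized procedure from $k$ signs to $[-1,1]$ defines a rule, by multiaffine interpolation of its mean output.

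A *pair for* $\alpha\in\mathbb R$ consists of two independent signs with means $\frac12\cos\alpha$ and $\frac12\sin\alpha$.

**Proposition 1 (Exact phase addition).** *There is an absolute constant $C_0$ with the following property. Let $k,m\ge2$ be integers and $h=\lceil\log_k m\rceil$. There are a list $\mathcal N$ of positive integers, with repetitions, satisfying*

$$|\mathcal N|\le(C_0\log^2k)^h,\qquad \sum_{\nu\in\mathcal N}\nu\le(C_0\sqrt k)^h, \tag{2}$$

*and two disjoint trees of rules, of height $h$ and arity at most $C_0k\log^2k$. For all $\alpha_1,\dots,\alpha_m$, these trees turn independent pairs for $\nu\alpha_a$, one for each $\nu\in\mathcal N$ and $a\in[m]$, into a pair for $\alpha_1+\dots+\alpha_m$.*

Inputs and outputs both have amplitude $1/2$, so no normalization accumulates. Appendices B.1 and B.2 give the proof.

### 3.2 Compiling a bilinear phase

Phase addition alone produces targets of small rank. The next construction introduces interactions between variables.

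**Proposition 2 (Bilinear phases).** *There is an absolute constant $r_1$ such that the following holds for fixed $0<\tau<1$, all large $d$, and all $1\le\lambda\le d$. Each of*

$$\tfrac12\cos(\lambda\cos x\cos y),\qquad \tfrac12\sin(\lambda\cos x\cos y)$$

*is uniformly within $d^{-3}$ of a unit-scale* QSFN *of arity $r_1$. This formula has $(\log d)^{O(1)}$ nodes, height $O(\log\log d)$, and leaf degrees $O(\lambda d^{2\tau})$.*

Appendix B.3 expands $\cos x$ into binary digits. Two shifted grids keep the digit leaves smooth.

### 3.3 Correlation loss along the tree

Regard the root value $z$ as a multiaffine function of the leaf values. The covariance of the root sign with the sign at leaf $\ell$ is $(1-q_\ell^2)\,\partial z/\partial q_\ell$. Orthogonality bounds the sum of any $m$ absolute covariances by $\sqrt m$. Bounded arity improves the exponent.

**Proposition 3 (Correlation loss).** *There are absolute constants $B,c>0$ such that each $r\ge2$ admits $\gamma\in[c/\log r,\,1/8]$ with the following property. For every tree of rules of arity $r$, all leaf values in $[-1,1]$, and every set $S$ of $m$ leaves,*

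$$\sum_{\ell\in S}(1-q_\ell^2)\left|\frac{\partial z}{\partial q_\ell}\right|\le B\,m^{1/2-\gamma}. \tag{3}$$

Appendix D.1 gives the proof, which places no restriction on the shape or height of the tree.

### 3.4 Fixed-error resource separations

**Rank comparison.** Let $E$ be the edge set of the 4-regular expander in Appendix C.1, and put

$$\Theta_d(\boldsymbol x)=\omega\sum_{\{j,j'\}\in E}\cos x_j\cos x_{j'},\qquad \omega=d^{1/\log r}. \tag{4}$$

Our target $F_d$ is the output of an explicit formula. It is uniformly within $O(1/d)$ of $\phi(\Theta_d)$, where $\phi$ is a fixed odd polynomial in the cosine.

**Theorem 4 (Balanced rank versus formula complexity).** *There are absolute constants $r_0$ and $C$ such that the following holds for every $r\ge r_0$ and $0<\epsilon<1$. For all large $d$ there is an explicit continuous $F_d:\mathbb T^d\to[-1,1]$ such that every $G$ with $\|F_d-G\|_2\le\epsilon$ has balanced rank*

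$$n> d^{\,d/(8000\log r)}. \tag{5}$$

*A* QSFN *of arity $r$ computes $F_d$ exactly, with $\Lambda=1$ and*

$$Q_{\rm sig}=O\big(d^{3/2+C/\log r}\big),\qquad D_{\rm sig}=O\big(d^{1/2+C/\log r}\big),$$

$$D_{\rm agg}=O(\log d),\qquad G_{\rm agg},\,Q_{\log}=O\big(d^{1+C\log\log r/\log r}\big).$$

*The implied constants depend only on $r$ and $\epsilon$.*

Appendix C proves the theorem. A formula has at most $(2Q_{\rm sig}+1)^d$ frequencies, so the order $d\log d$ of $\log n$ is the largest possible at polynomial query cost.

**Optimality over all targets.** The converse already holds against Fourier sums, and it does not involve the dimension.

**Theorem 5 (Fourier compression at fixed arity).** *There is an absolute $c>0$, and for each $r\ge2$ a constant $K_r$, with the following property. For every $\epsilon>0$, every* QSFN *of arity $r$ and scale $\Lambda$ is within $L^2$ distance $\epsilon$ of an $n$-term Fourier sum with*

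$$\log n\le K_r\,(\Lambda/\epsilon)^2\,Q_{\rm sig}^{\,1/(3/2+c/\log r)}. \tag{6}$$

Appendix D.2 gives the proof. By the triangle inequality, the theorem also constrains approximate evaluation. If a target needs $n$ Fourier terms at error $2\epsilon$, then (6) holds for every formula within $\epsilon$ of it.

Let $\alpha_r$ be the infimum of the exponents $\alpha$ for which some family of unit-scale arity-$r$ formulas uses $O(d^\alpha)$ queries and needs $2^{\Omega(d)}$ Fourier terms at a fixed error. Define $\beta_r$ in the same way with balanced rank in place of Fourier terms. An $n$-term Fourier sum has balanced rank at most $n$, so Theorems 4 and 5 give the following.

**Corollary 6 (The query exponent).** *For all $r\ge r_0$,*

$$\frac32+\frac c{\log r}\le\alpha_r\le\beta_r\le\frac32+\frac C{\log r}.$$

*The lower bound holds for every $r\ge2$.*

**Modulus comparison.** The native SAQNN readout returns the modulus of a Fourier sum. We allow the modulus of any function of the form (1).

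**Theorem 7 (Basis-free modulus separation).** *In the setting of Theorem 4, the target $H_d=(1+F_d)/2$ has a unit-scale formula with the same resource bounds. For all large $d$, if $\big\||G|-H_d\big\|_2\le\epsilon/2$, then the balanced rank of $G$ satisfies (5).*

Appendix E gives the proof. The error range cannot be enlarged, since the constant $1/2$ is within $1/2$ of every $[0,1]$-valued target.

## 4 RESOURCE COMPARISON

Table 1 compares the guarantees for a fixed $\delta>0$ and a sufficiently large constant arity $r=r(\delta)$.

*Table 1: Fixed-error separations at unit normalization. Our family depends on the prescribed error.*

| | Anonymous (2027) | This paper |
|---|---|---|
| Comparator | Fourier sums | all functions of the form (1) |
| Size lower bound | $\Omega(2^d)$ | $2^{\Omega(d\log d)}$ |
| Modulus lower bound | $\Omega((\pi/2)^{d/2})$ at error $1/16$ | $2^{\Omega(d\log d)}$ at any error below $1/2$ |
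| Queries | $\Theta(d^2)$ | $O(d^{3/2+\delta})$ |
| Query depth | $\Theta(d)$ | $O(d^{1/2+\delta})$ |
| Aggregation depth | $\Theta(\log d)$ | $O(\log d)$ |
| Aggregation count and width | $O(d)$ | $O(d^{1+\delta})$ |
| Arity | 2 | constant |
| Query lower bound | one target, exact evaluation | all targets, approximate evaluation |

The improvement costs a larger constant arity and slightly superlinear width and aggregation count. Total gate count and total depth both decrease asymptotically. The constants are large and have not been optimized, and we report no experiments.

Theorem 5 is specific to QSFN. For example, $d$ signal rotations interleaved with Hadamard gates on one qubit give a Rudin–Shapiro amplitude with $2^d$ Fourier coefficients of equal modulus. That circuit carries coherence from one variable to the next, which the QSFN interface excludes.

## 5 CONCLUSIONS

Constant-arity QSFN separates superexponentially from every product dictionary and binary tree tensor format with a subquadratic number of queries. Against Fourier sums and against these stronger comparators, the optimal query exponent is $3/2+\Theta(1/\log r)$. The exact exponent at small arity remains open. For binary rules, Theorem 5 and the construction of Anonymous (2027) give $3/2<\alpha_2\le2$.

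## A MATHEMATICAL SETTING AND PROOF ROADMAP

Every rule is 1-Lipschitz in each argument, because a partial derivative is half the difference of two values in $[-1,1]$. Changing the inputs of a tree therefore changes its root by at most the sum of the input changes. We refer to this as *stability*.

We use four classical facts. The first two are in DeVore & Lorentz (1993).

- **Jackson's theorem.** If $g\in C^m[-1,1]$ and $p>m$, some polynomial of degree at most $p$ is uniformly within $C_mp^{-m}\|g^{(m)}\|_\infty$ of $g$.
- **Bernstein–Szegő inequality.** A trigonometric polynomial $q:\mathbb T\to[-1,1]$ of degree $p$ satisfies $|q'|\le p\sqrt{1-q^2}$.
- **Bessel decay.** The function $J_0(t)=\mathbb E_ye^{it\cos y}$ satisfies $|J_0(t)|\le\min\{1,C|t|^{-1/2}\}$.
- **Schmidt's approximation theorem.** Let
$$\|f\|_A=\sup_{\|g\|_2,\|h\|_2\le1}\big|\mathbb E\,f(\boldsymbol x)g(\boldsymbol x_A)h(\boldsymbol x_{A^c})\big|$$
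be the largest singular value of $f$ across $A$. Every $G$ of the form (1) for this $A$ satisfies
$$\|f-G\|_2^2\ge\|f\|_2^2-n\|f\|_A^2. \tag{7}$$

Appendix B proves Propositions 1 and 2. Appendix C combines them with a bound on $\|\cdot\|_A$ to prove Theorem 4, and Appendix E reuses that bound for Theorem 7. Appendix D is independent of the construction and proves Proposition 3 and Theorem 5.

## B PHASE ADDITION AND COMPILER PROOFS

### B.1 A shift-invariant estimator

**Lemma 8.** *Let $L\ge0$ and $N_s=250(L+1-s)$. There is a randomized procedure that receives $2N_s$ independent pairs for $2^s\alpha$, for each $s=0,\dots,L$, and returns an angle $\hat\alpha$ with*

$$\mathbb E\,e^{i\hat\alpha}=c_Le^{i\alpha}.$$

*The number $c_L$ does not depend on $\alpha$, and $\operatorname{Re}c_L\ge1-12\cdot4^{-L}$.*

*Proof.* Distances between angles are measured on the circle. Draw $\beta$ uniformly from $\mathbb T$ and put $t=\alpha+\beta$. For a pair $(Y,Y')$ at stage $s$, the number $2^{-1/2}e^{i2^s\beta}(Y+iY')$ has modulus one. For $N_s$ of the pairs, sample a new sign whose mean is the real part of this number. For the other $N_s$, use the imaginary part.

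Given $\beta$, the new signs are independent, with means $8^{-1/2}\cos(2^st)$ and $8^{-1/2}\sin(2^st)$. Their joint law therefore depends only on $t$.

Let $\theta_s$ be the argument of the complex number formed from the two empirical means, with $\arg0=0$. Call stage $s$ *successful* if both empirical means are within $1/6$ of their expectations. Since $\sqrt2/6<8^{-1/2}\sin(\pi/4)$, success implies $|\theta_s-2^st|<\pi/4$. By Hoeffding's inequality, stage $s$ fails with probability at most

$$4e^{-N_s/72}\le8^{-(L+1-s)}.$$

Set $\hat t_0=\theta_0$. For $s\ge1$, let $\hat t_s$ be the solution of $2^s\hat t_s\equiv\theta_s\pmod{2\pi}$ nearest to $\hat t_{s-1}$, with a fixed convention for ties. Then $|\hat t_s-\hat t_{s-1}|\le\pi2^{-s}$ always holds.

If stages $0,\dots,s$ succeed, then $|\hat t_s-t|<\pi2^{-s}/4$. Indeed, some solution is this close to $t$. By induction it is within $3\pi2^{-s}/4$ of $\hat t_{s-1}$. The solutions are spaced by $2\pi2^{-s}$, so it is the nearest one.

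If the first failure occurs at stage $s$, summing the subsequent moves gives $|\hat t_L-t|\le3\pi2^{-s}$. Hence

$$\mathbb E|\hat t_L-t|^2\le\frac{\pi^2}{16}4^{-L}+9\pi^2\sum_{s=0}^L8^{-(L+1-s)}4^{-s}\le24\cdot4^{-L}.$$

Return $\hat\alpha=\hat t_L-\beta$, so that $\hat\alpha-\alpha=\hat t_L-t$. The angle $t$ is uniform for every $\alpha$, and the conditional law of $\hat t_L$ depends only on $t$. Thus the law of $\hat\alpha-\alpha$ does not depend on $\alpha$. Define $c_L=\mathbb Ee^{i(\hat\alpha-\alpha)}$ and use $\cos u\ge1-u^2/2$. ∎

### B.2 Proof of Proposition 1

Let $L$ be the least integer with $4^L\ge24k$. First suppose $1\le m\le k$. Then

$$|c_L|^m\ge\big(1-\tfrac1{2k}\big)^k\ge\tfrac12 .$$

Apply Lemma 8 independently to each $\alpha_a$ and form

$$W=\tfrac12\,c_L^{-m}\prod_{a=1}^me^{i\hat\alpha_a}.$$

We have $|W|\le1$ and $\mathbb EW=\frac12e^{i(\alpha_1+\dots+\alpha_m)}$. The procedures that output $\operatorname{Re}W$ and $\operatorname{Im}W$ therefore define two rules. On disjoint inputs, these rules produce the required pair.

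Each rule has arity $O(k\log^2k)$. The list $\mathcal N_1$ of multipliers contains $2^s$ with multiplicity $4N_s$. Its length is $O(\log^2k)$, and its sum is

$$1000\sum_{s=0}^L(L+1-s)2^s\le4000\cdot2^L=O(\sqrt k).$$

For $m\le k^h$, divide the summands into at most $k$ groups of size at most $k^{h-1}$. Apply the two rules to the group sums. Supply each required pair by a fresh copy of the height-$(h-1)$ construction, applied to the appropriate multiple of the group's phases. The resulting list $\mathcal N$ consists of all ordered products of $h$ entries of $\mathcal N_1$. Its length and sum are the $h$th powers of those of $\mathcal N_1$, which proves (2). ∎

### B.3 Proof of Proposition 2

Write $u=\cos x$ and $v=\cos y$. We first allow smooth leaves in $u$ or $v$, and then replace them by polynomials.

**Digits.** Let $M=2^J$ be the least power of two that is at least $\lambda d^\tau$, so $J=O(\log d)$. Put $w=M(u+1)\in[0,2M]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/3,1/3]$ and is supported in $(-1/2,1/2)$. Let $\mathrm{bit}_a(N)$ be the $a$th binary digit of $N$. For a shift $\sigma\in\{0,1/2\}$, define

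$$b_a(u)=\sum_{N=0}^{2M}\mathrm{bit}_a(N)\,\chi(w-\sigma-N),\qquad t(u)=\sum_{N=0}^{2M}(w-N)\,\chi(w-\sigma-N).$$

The summands have disjoint supports, so $0\le b_a\le1$ and $|t|\le1$. On the set

$$U_\sigma=\{u\in[-1,1]:\operatorname{dist}(w-\sigma,\mathbb Z)\le1/3\},$$

each $b_a(u)$ is $0$ or $1$, and

$$\lambda uv=-\lambda v+\sum_{a=0}^{J+1}\frac{\lambda2^a}M\,b_a(u)\,v+\frac\lambda M\,t(u)\,v. \tag{8}$$

**Adding the terms.** Apply Proposition 1 with $k=2$ to the $J+4$ terms of (8). The trees have arity bounded by an absolute constant and height $O(\log\log d)$. Their multipliers sum to $(\log d)^{O(1)}$. For large $d$, every multiplier therefore satisfies $\xi:=\lambda\nu/M\le1/2$.

For each term $\alpha$ of (8), we must supply the values $\frac12\cos(\nu\alpha+\varphi)$ with $\varphi\in\{0,-\pi/2\}$.

- The first term needs only the leaf $\frac12\cos(-\lambda\nu v+\varphi)$.
- For a digit term, use
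$$b_a(u)\cdot\tfrac12\cos(\xi2^av+\varphi)+(1-b_a(u))\cdot\tfrac12\cos\varphi .$$
This is a binary rule applied to the leaves $2b_a(u)-1$ and $\frac12\cos(\xi2^av+\varphi)$. It has the required value on $U_\sigma$.
- For the last term, use
$$\tfrac12\cos(\xi tv+\varphi)=\sum_{n\ge0}\frac{\xi^n\cos(\varphi+n\pi/2)}{2\,n!}\,t^nv^n .$$
The absolute coefficients sum to at most $e^{1/2}/2<1$. Truncation at $n=\lceil\log d\rceil$ has error at most $d^{-4}$ for large $d$. Balanced trees of products and normalized signed sums compute the truncation from copies of $t(u)$, $v$, and constant leaves. A zero leaf absorbs the unused weight.

By stability, we obtain a formula $z_\sigma$ whose error for $u\in U_\sigma$ is at most $d^{-4}(\log d)^{O(1)}$.

**Selecting a grid.** Fix a smooth 1-periodic $\psi:\mathbb R\to[0,1]$ that equals one within distance $1/6$ of $\mathbb Z$ and zero at distance at least $1/3$. If $\psi(w)>0$ then $u\in U_0$, and if $\psi(w)<1$ then $u\in U_{1/2}$. Hence

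$$\psi(w)z_0+(1-\psi(w))z_{1/2}$$

obeys the same error bound everywhere. It is a ternary rule applied to $z_0$, $z_{1/2}$, and the leaf $2\psi(w)-1$.

**Polynomial leaves.** Every leaf $g$ above satisfies $\|g^{(m)}\|_\infty\le C_mM^m$ for all $m$. For the oscillatory leaves this follows from $\lambda\nu\le M$ and $\xi2^a\le M$. Apply Jackson's theorem with $m=\lceil4/\tau\rceil$ and

$$p=\lceil Md^\tau\rceil=O(\lambda d^{2\tau}).$$

Each leaf is approximated within some $\eta=O(d^{-4})$. Dividing the approximant by $1+\eta$ places it in $[-1,1]$ with error at most $2\eta$. There are $(\log d)^{O(1)}$ leaves, so stability bounds the total error by $d^{-3}$ for large $d$. ∎

## C SEPARATION FAMILY AND RANK LOWER BOUND

Throughout this appendix, $r$ and $\epsilon$ are fixed and $d\to\infty$.

### C.1 The target and its resources

By Alon (2021, Theorem 1.3), for every large $d$ one can construct in polynomial time a 4-regular graph on $[d]$ whose nontrivial eigenvalues have modulus at most $3.5$. Let $E$ be its set of $2d$ edges, and define $\Theta_d$ by (4).

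The majority rule $(z_1+z_2+z_3-z_1z_2z_3)/2$ maps three equal values $z$ to $\mathsf M(z)=(3z-z^3)/2$. On $[-1,1]$, the iterates of $\mathsf M$ converge pointwise to the sign function. We can therefore choose $b=b(\epsilon)$ such that

$$\phi(t)=\mathsf M^{\circ b}\big(\tfrac12\cos t\big)\qquad\text{satisfies}\qquad\|\phi\|_2>\epsilon. \tag{9}$$

The function $\phi$ is bounded by one. It is an odd polynomial in $\cos t$, so it has mean zero. Put $f_d=\phi(\Theta_d)$.

Set $\tau=1/\log r$ and $k=\lfloor\sqrt r\rfloor$. Apply Proposition 1 to the $2d$ summands of $\Theta_d$. For an absolute constant $C_1$,

$$\sum_{\nu\in\mathcal N}\nu=O\big(d^{1/2+C_1/\log r}\big),\qquad|\mathcal N|=O\big(d^{C_1\log\log r/\log r}\big).$$

Choose $r_0$ so that every $r\ge r_0$ satisfies $r\ge\max\{3,r_1,C_0k\log^2k\}$. Enlarge it so that, for large $d$, we also have $4d|\mathcal N|\le d^2$ and $\omega\nu\le d$ for all $\nu\in\mathcal N$.

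Supply each input of the cosine tree by Proposition 2 with $\lambda=\omega\nu$. There are at most $d^2$ inputs, so the output is uniformly within $1/d$ of $\frac12\cos\Theta_d$. Feed $3^b$ copies of this formula to a majority tree of height $b$, and define $F_d$ to be the root value. This is a unit-scale formula of arity $r$, and

$$\|F_d-f_d\|_\infty\le3^b/d. \tag{10}$$

An input with multiplier $\nu$ has $(\log d)^{O(1)}$ leaves, each of degree $O(\nu d^{3\tau})$. It follows that

$$Q_{\rm sig}=O\Big(d^{1+4\tau}\sum_{\nu\in\mathcal N}\nu\Big),\qquad D_{\rm sig}=O\Big(d^{3\tau}\max_{\nu\in\mathcal N}\nu\Big).$$

The formula has at most $d\,|\mathcal N|(\log d)^{O(1)}$ nodes and height $O(\log d)$. These estimates give all the resource bounds in Theorem 4.

### C.2 Singular values across balanced cuts

**Lemma 9.** *Put $\kappa=\omega^{-d/4000}$. For large $d$, every balanced $A$ and every nonzero integer $m$ satisfy $\|e^{im\Theta_d}\|_A\le\kappa$.*

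*Proof.* Let $\rho(\lambda)$ be the operator norm on $L^2(\mathbb T)$ of the kernel $e^{i\lambda\cos x\cos y}$. Summing the fourth powers of its singular values gives

$$\rho(\lambda)^4\le\mathbb E_{x,x'}\,J_0\big(\lambda(\cos x-\cos x')\big)^2 .$$

The event $|\cos x-\cos x'|\le\delta$ has probability $O(\sqrt\delta)$. Outside it, the integrand is $O(1/(|\lambda|\delta))$. Taking $\delta=|\lambda|^{-2/3}$ yields $\rho(\lambda)=O(|\lambda|^{-1/12})$. For large $d$, we conclude that $\rho(m\omega)\le\omega^{-1/13}$ for all $m\ne0$.

The eigenvalue bound shows that at least

$$(4-3.5)\,|A|\,(d-|A|)/d\ge d/9$$

edges cross the cut. Repeatedly select a crossing edge and discard all edges that meet its endpoints or their neighbors. Each step discards at most $32$ edges. This yields an induced matching of at least $d/288$ crossing edges.

Fix all coordinates outside the matching. Every other edge now depends on at most one free variable. Thus $e^{im\Theta_d}$ is a tensor product of kernels $e^{im\omega\cos x\cos y}$, one for each matching edge, multiplied by unimodular functions on the two sides of the cut. Its operator norm is at most $\omega^{-d/(13\cdot288)}\le\kappa$. Integrating over the fixed coordinates and applying Cauchy–Schwarz to the two test functions proves the lemma. ∎

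### C.3 Proof of the rank bound

Constant test functions in Lemma 9 give $|\mathbb Ee^{im\Theta_d}|\le\kappa$ for $m\ne0$. Expand the fixed trigonometric polynomials $\phi$ and $\phi^2$, and recall that $\phi$ has mean zero. Uniformly over balanced $A$,

$$\|f_d\|_A=O(\kappa),\qquad \mathbb Ef_d=O(\kappa),\qquad\|f_d\|_2^2=\|\phi\|_2^2+O(\kappa). \tag{11}$$

Suppose $G$ has balanced rank $n\le\kappa^{-1/2}=d^{\,d/(8000\log r)}$. Equations (7) and (11) give $\|f_d-G\|_2^2\ge\|\phi\|_2^2-o(1)$, uniformly in $G$. By (9) and (10),

$$\|F_d-G\|_2\ge\|\phi\|_2-o(1)>\epsilon$$

for large $d$. This completes the proof of Theorem 4. ∎

## D QUERY LOWER BOUND AT FIXED ARITY

### D.1 Proof of Proposition 3

**Lemma 10.** *There is an absolute $\delta_0\in(0,1]$ with the following property. Let $Z=\sum_iZ_i$ be a finite sum of independent centered real variables with*

$$\mathbb EZ^2\le1+\delta_0,\qquad\sum_i\mathbb EZ_i^4\le\delta_0 .$$

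*Then $\|\mathbb E[Z\mid W]\|_2\le1$ for every random variable $W$ with at most four values.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta_0\to0$. Along it, $\mathbb EZ^2\to1$ and

$$\|Z-\mathbb E[Z\mid W]\|_2^2=\mathbb EZ^2-\|\mathbb E[Z\mid W]\|_2^2\to0 .$$

By Lyapunov's central limit theorem, $Z$ converges in law to a standard Gaussian. Hence so does $\mathbb E[Z\mid W]$. But a weak limit of laws supported on at most four points has an atom, which is a contradiction. ∎

Fix an integer $t$ with $16\cdot2^{-t/2}\le\delta_0$, and set

$$\gamma=\frac{\log(1+\delta_0)}{2t\log(3r)},\qquad a=\frac12-\gamma .$$

Then $c/\log r\le\gamma\le1/8$ for an absolute $c>0$.

**Pieces and messages.** Use the random signs of Section 3.1, with an independent seed at each internal node. Write $Y_\ell$ for the leaf signs and $Y$ for the root sign. For $\ell\in S$, put $\xi_\ell=\pm(Y_\ell-q_\ell)/2$, choosing the sign of $\partial z/\partial q_\ell$. These variables are independent, centered, and bounded by one. The left side of (3) equals

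$$2\,\mathbb E\Big[Y\sum_{\ell\in S}\xi_\ell\Big].$$

Let $T_v$ be the subtree rooted at $v$. A *piece* is either a subtree $T_v$ or a *context* $T_v\setminus T_w$, where $w\in T_v$. Its *weight* is the number of its leaves that lie in $S$.

The *message* $W_P$ of a subtree $P$ is its output sign. The message of a context is the map $\{-1,1\}\to\{-1,1\}$ that sends a sign inserted at $w$ to the resulting sign at $v$. In both cases, $W_P$ has at most four values and depends only on the randomness inside $P$. Define

$$X_P=\mathbb E\Big[\sum_{\ell\in S\cap P}\xi_\ell\ \Big|\ W_P\Big].$$

**Splitting.** By deleting at most two internal nodes, a piece of weight $m\ge2$ can be split into at most $3r$ pieces, each of weight at most $m/2$.

For a subtree, delete a lowest node whose subtree has weight greater than $m/2$. This node is internal because $m\ge2$. What remains is one context and at most $r$ subtrees, all of weight at most $m/2$.

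For a context $T_v\setminus T_w$, delete the lowest node $u$ on the path from $w$ to $v$ such that $T_u\setminus T_w$ has weight greater than $m/2$. What remains is two contexts of weight at most $m/2$ and at most $r-1$ subtrees. At most one of these subtrees has weight greater than $m/2$, and we split it as in the first case.

**Induction.** We claim that every piece of weight $m$ satisfies

$$\|X_P\|_2\le2^tm^a,\qquad\|X_P\|_4\le2^{t+1}m^a. \tag{12}$$

For $m<2^t$, this follows from $|X_P|\le m$.

For $m\ge2^t$, perform $t$ rounds of splitting, leaving pieces of weight at most one untouched. We obtain at most $(3r)^t$ disjoint pieces $P_i$. Their weights are $w_im$, with $w_i\le2^{-t}$ and $\sum_iw_i=1$. The message $W_P$ is determined by the messages $W_{P_i}$ and the seeds of the deleted nodes. Independence and the tower property therefore give

$$X_P=\mathbb E\Big[\sum_iX_{P_i}\ \Big|\ W_P\Big].$$

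Put $Z_i=X_{P_i}/(2^tm^a)$ and $Z=\sum_iZ_i$. The $Z_i$ are independent and centered. The induction hypothesis and concavity give

$$\mathbb EZ^2\le\sum_iw_i^{1-2\gamma}\le(3r)^{2t\gamma}=1+\delta_0 .$$

Since $4a\ge3/2$, the induction hypothesis also gives

$$\sum_i\mathbb EZ_i^4\le16\sum_iw_i^{3/2}\le16\cdot2^{-t/2}\le\delta_0 .$$

Lemma 10 now proves the first bound in (12). The second follows from Jensen's inequality and

$$\mathbb EZ^4\le3(1+\delta_0)^2+\delta_0\le16 .$$

For the whole tree, $W_P=Y$. The left side of (3) is then $2\,\mathbb E[YX_P]\le2^{t+1}m^a$. This proves Proposition 3 with $B=2^{t+1}$. ∎

### D.2 Proof of Theorem 5

Write $Q=Q_{\rm sig}$. If $Q=0$ the formula is constant, so assume $Q\ge1$. Below, $C$ denotes absolute constants and $K$ denotes constants that depend only on $r$.

**A pointwise bound.** At an input $\boldsymbol x$, put $D_\ell=|\partial z/\partial q_\ell|$ and $V_\ell=1-q_\ell^2$. The variables $(Y_\ell-q_\ell)/\sqrt{V_\ell}$ with $V_\ell>0$ are orthonormal. Bessel's inequality gives

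$$\sum_\ell D_\ell^2V_\ell\le1 .$$

By Proposition 3, the $m$th largest value of $D_\ell V_\ell$ is at most $Bm^{-1/2-\gamma}$. Since $(1/2+\gamma)(2-2\gamma)>1$,

$$\sum_\ell(D_\ell V_\ell)^{2-2\gamma}\le K .$$

Set $s=2-\gamma/2\in[31/16,2)$. Hölder's inequality, with weights $3/4$ and $1/4$ on these two sums, gives $\sum_\ell D_\ell^sV_\ell^{5/4-\gamma/2}\le K$. Because $V_\ell\le1$ and $2s/3>5/4$, we obtain

$$\sum_\ell\big(D_\ell V_\ell^{2/3}\big)^s\le K\qquad\text{for every }\boldsymbol x. \tag{13}$$

**A bound for each leaf.** For a nonconstant leaf, define $g_\ell=|q_\ell'|V_\ell^{-2/3}$ away from the finitely many zeros of $V_\ell$. For a constant leaf, set $g_\ell=0$. The Bernstein–Szegő inequality gives

$$g_\ell^{5/2}\le p_\ell^{3/2}\,|q_\ell'|\,(1-q_\ell^2)^{-11/12}.$$

A nonconstant trigonometric polynomial of degree $p_\ell$ takes each value at most $2p_\ell$ times. Changing variables yields

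$$\int_{\mathbb T}g_\ell^{5/2}\,dx\le2p_\ell^{5/2}\int_{-1}^1(1-y^2)^{-11/12}\,dy .$$

The last integral is finite, so

$$\|g_\ell\|_{5/2}\le Cp_\ell. \tag{14}$$

**Total influence.** For each coordinate $j$, put

$$Q_j=\sum_{\ell:\,j(\ell)=j}p_\ell,\qquad\Gamma_j(\boldsymbol x)=\max_{\ell:\,j(\ell)=j}D_\ell V_\ell^{2/3},$$

with $\Gamma_j=0$ if no leaf reads $x_j$. By (13), $\sum_j\Gamma_j^s\le K$. By the chain rule, almost everywhere,

$$|\partial_{x_j}z|\le\Gamma_j\sum_{\ell:\,j(\ell)=j}g_\ell(x_j).$$

Let $\mathbb E_j$ denote averaging over $x_j$. The exponent conjugate to $s$ is at most $31/15<5/2$. Hölder's inequality and (14) therefore give

$$|z-\mathbb E_jz|\le2\pi\,\mathbb E_j|\partial_{x_j}z|\le CQ_j\,(\mathbb E_j\Gamma_j^s)^{1/s}.$$

Put $I_j=\|z-\mathbb E_jz\|_2^2$. Since $|z|\le1$ and $s<2$,

$$I_j\le\min\{1,\ CQ_j^s\,\mathbb E\Gamma_j^s\}.$$

In particular, $I_j\le I_j^{1/(s+1)}$. One more application of Hölder's inequality gives

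$$\sum_jI_j\le C\sum_jQ_j^{s/(s+1)}(\mathbb E\Gamma_j^s)^{1/(s+1)}\le KQ^{s/(s+1)}. \tag{15}$$

**Counting frequencies.** Let $|\boldsymbol k|_0$ be the number of nonzero entries of $\boldsymbol k\in\mathbb Z^d$. By Parseval's identity,

$$\sum_jI_j=\sum_{\boldsymbol k}|\boldsymbol k|_0\,|\hat z(\boldsymbol k)|^2 .$$

Set $m=\lfloor(\Lambda/\epsilon)^2\sum_jI_j\rfloor$. By Markov's inequality, deleting the frequencies with $|\boldsymbol k|_0>m$ changes $F=\Lambda z$ by at most $\epsilon$ in $L^2$.

The root is multiaffine in the leaves, so every frequency of $z$ satisfies $|k_j|\le Q_j$. There are thus $2Q$ choices for the position and value of a nonzero entry, and at most $(2Q+1)^m$ frequencies remain. By (15),

$$\log n\le K(\Lambda/\epsilon)^2\,Q^{s/(s+1)}\log(2Q+1).$$

Finally, $(s+1)/s\ge3/2+\gamma/8$. Replacing $\gamma/8$ by $\gamma/9$ absorbs the logarithm into the constant and proves (6). ∎

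## E MODULUS READOUT LOWER BOUND

An equal-weight sum of $F_d$ and a constant leaf computes $H_d$, which proves the resource claim in Theorem 7.

For the lower bound, let $H=(1+f_d)/2$, which takes values in $[0,1]$. Suppose $G$ has rank $n\le\kappa^{-1/2}$ across a balanced set $A$. Take its singular value decomposition

$$G=\sum_{s=1}^n\sigma_sg_s(\boldsymbol x_A)h_s(\boldsymbol x_{A^c}),$$

where $(g_s)$ and $(h_s)$ are orthonormal and $\sum_s\sigma_s^2=\|G\|_2^2$.

The factors may be unbounded, so we restrict to a large rectangle. Put $\eta=\kappa^{1/4}$ and define

$$R_1=\Big\{\sum_s|g_s|^2\le n/\eta\Big\},\qquad R_2=\Big\{\sum_s|h_s|^2\le n/\eta\Big\},\qquad R=R_1\times R_2 .$$

By Markov's inequality, the complement of $R$ has measure at most $2\eta$.

Let $a_{st}=\|1_{R_1}g_s\bar g_t\|_2$ and $b_{st}=\|1_{R_2}h_s\bar h_t\|_2$. Then $\sum_ta_{st}^2\le n/\eta$ for each $s$, and $\sum_sb_{st}^2\le n/\eta$ for each $t$. Expand $|G|^2$, and apply Cauchy–Schwarz and (11):

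$$\big|\mathbb E[1_R|G|^2f_d]\big|\le\|f_d\|_A\sum_{s,t}\sigma_sa_{st}\,\sigma_tb_{st}\le\|f_d\|_A\,\frac n\eta\,\|G\|_2^2=O(\kappa^{1/4})\,\|G\|_2^2 .$$

It follows that $\mathbb E[1_R|G|^2H]\le(\frac12+o(1))\|G\|_2^2$. Equation (11) also gives $\mathbb EH=\frac12+o(1)$. Applying Cauchy–Schwarz separately on $R$ and on its complement,

$$\mathbb E[|G|H]\le\big(\mathbb E[1_R|G|^2H]\big)^{1/2}(\mathbb EH)^{1/2}+\sqrt{2\eta}\,\|G\|_2\le\big(\tfrac12+o(1)\big)\|G\|_2 .$$

All the error terms are uniform in $G$. Minimizing over $\|G\|_2$ and using (11) once more, we get

$$\big\||G|-H\big\|_2^2\ge\|H\|_2^2-\big(\tfrac12+o(1)\big)^2=\tfrac14\|\phi\|_2^2-o(1).$$

By (9) and (10), $\big\||G|-H_d\big\|_2\ge\frac12\|\phi\|_2-o(1)>\epsilon/2$ for large $d$. This proves Theorem 7. ∎
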